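# Ultimate Well-Founded Reasoning in Łukasiewicz Logic Programs Is $\Pi_3^p$-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximation fixpoint theory provides fuzzy logic programs with *ultimate* Kripke-Kleene, stable and well-founded semantics. In two-valued logic programming, the ultimate well-founded model is a comparatively cheap approximation of the ultimate stable models. We ask whether this remains so for finite propositional programs over the unit interval with the standard negation.

For the Łukasiewicz connectives it does not, unless the polynomial hierarchy collapses. Entailment under the three semantics is complete for coNP, $\Pi_2^p$ and $\Pi_3^p$, respectively. The last lower bound holds even for constant-free programs whose unique ultimate stable model is given. If either the strong conjunction or the strong disjunction is omitted, the two-valued upper bound $\Delta_2^p$ is restored. We also prove $\Pi_3^p$-hardness for the product connectives together with minimum, maximum and rational constants.

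## 1 Introduction

The well-founded model of a logic program [Van Gelder et al., 1991] gives up some of the conclusions that hold in all stable models [Gelfond and Lifschitz, 1988], and in return it is easier to compute. The same trade-off appears in the *ultimate* semantics of Denecker et al. [2004], which use the most precise approximation of a program's consequence operator. The ultimate well-founded model of a propositional program can be computed in polynomial time with an NP oracle, whereas the existence of an ultimate stable model is $\Sigma_2^p$-complete.

Kettmann et al. [2025] brought fuzzy logic programs (FLPs) into approximation fixpoint theory (AFT). They recovered the semantics of Loyer and Straccia [2009] and Cornejo et al. [2018], which we call *ordinary*, and introduced their ultimate counterparts. The ultimate well-founded model of an FLP still approximates all ultimate stable models. Is it still the easier of the two to reason with?

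We answer this question for finite propositional programs over $[0,1]$ with negation $1-x$ and rational constants. Our main language has minimum $\wedge$, maximum $\vee$, and the Łukasiewicz connectives $\otimes$ and $\oplus$. We show the following.

1. Ultimate well-founded entailment is $\Pi_3^p$-complete (Theorem 6), while entailment from all ultimate stable models is $\Pi_2^p$-complete (Proposition 3). Hardness holds for programs whose ordinary well-founded model and unique ultimate stable model are both computable in polynomial time.
2. Both Łukasiewicz connectives are needed. Without $\oplus$, ultimate well-founded entailment is coNP-complete, and ultimate and ordinary stable models coincide (Theorem 11). Without $\otimes$, it is in $\Delta_2^p$ (Theorem 14).
3. The problem remains $\Pi_3^p$-hard if $\otimes$ and $\oplus$ are replaced by product and probabilistic sum (Theorem 8).

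The closest earlier work is the two-valued analysis of Denecker et al. [2004]. Strass and Wallner [2015] analysed ultimate semantics for abstract dialectical frameworks, and Brewka et al. [2018] and Bogaerts [2019] give complexity results for the weighted variant of these frameworks. For ordinary Łukasiewicz answer set programs, the main reasoning tasks lie within the second level of the polynomial hierarchy, even with disjunctive heads [Blondeel et al., 2014; Alviano and Peñaloza, 2015]. We know of no earlier complexity analysis of the ultimate semantics of FLPs.

After the background in Section 2, we give general upper bounds in Section 3 and the third-level lower bounds in Section 4. Section 5 treats the restricted languages, and Section 6 concludes.

## 2 Background

### 2.1 Approximation Fixpoint Theory

Fix a set $\Pi$ of $n$ atoms. An *interpretation* is a map $\Pi\to[0,1]$. Order, meets and joins of interpretations are pointwise. A pair $(L,U)$ is *consistent* if $L\le U$ and *exact* if $L=U$. The *precision order* is given by $(L,U)\le_p(A,B)$ iff $L\le A$ and $B\le U$.

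For a continuous operator $T$ on interpretations, the *ultimate approximator* $\mathcal U=(\mathrm{lo},\mathrm{hi})$ acts on consistent pairs by
$$\mathrm{lo}(L,U)(p)=\min_{J\in[L,U]}T(J)(p),\qquad \mathrm{hi}(L,U)(p)=\max_{J\in[L,U]}T(J)(p).$$
Its $\le_p$-least fixpoint, which is also its least pre-fixpoint, is the *ultimate Kripke-Kleene model*.

A consistent pair $(L,U)$ is *reliable* if $T$ maps $[L,U]$ into itself. Its *revision* $(L',U')$ consists of the least $X\le U$ with $\mathrm{lo}(X,U)\le X$ and the least $V\ge L$ with $\mathrm{hi}(L,V)\le V$. A *stable pair* is a reliable pair equal to its revision, that is:

- **(S1)** $T$ maps $[L,U]$ into itself;
- **(S2)** $L$ is the least $X\le U$ with $\mathrm{lo}(X,U)\le X$;
- **(S3)** $U$ is the least $V\ge L$ with $\mathrm{hi}(L,V)\le V$.

An *ultimate stable model* is an $I$ such that $(I,I)$ is a stable pair. We use three results of Denecker et al. [2004] (Proposition 3.2, Theorem 3.7 and Corollary 4.4 of the preliminary version).

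- Every stable pair is a fixpoint of $\mathcal U$.
- Iterating revision from $(\mathbf 0,\mathbf 1)$, with least upper bounds at limit stages, gives a $\le_p$-increasing sequence of reliable pairs. Its limit is the $\le_p$-least stable pair, the *ultimate well-founded model* $(L^*,U^*)$.
- Every exact stable fixpoint of any approximator of $T$ is an ultimate stable model.

We will often test minimality one atom at a time.

**Lemma 1.** *Let $(L,U)$ be a stable pair, $p$ an atom and $t\in[0,1]$.*

1. *Suppose $t\le L(p)$, and $T(J)(p)\le t$ for some $J$ with $J(p)=t$ that lies between $L$ and $U$ on all other atoms. Then $L(p)=t$.*
2. *Suppose $L(p)\le t\le U(p)$, and $T(J)(p)\le t$ for all $J\in[L,U]$ with $J(p)\le t$. Then $U(p)=t$.*

*Proof.* In the first case, changing $L(p)$ to $t$ gives an $X\le L$ with $\mathrm{lo}(X,U)\le X$. In the second, changing $U(p)$ to $t$ gives a $V\in[L,U]$ with $\mathrm{hi}(L,V)\le V$. These inequalities hold at $p$ by assumption and elsewhere by $\le_p$-monotonicity of $\mathcal U$. Now apply (S2) and (S3). ∎

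### 2.2 Fuzzy Logic Programming

*Formulas* are built from rational constants in $[0,1]$, written in binary, and literals $p$ and ${\sim}p$, using monotone connectives. The value of ${\sim}p$ under $I$ is $1-I(p)$. *Łukasiewicz formulas* use $\wedge=\min$, $\vee=\max$ and
$$a\otimes b=\max(0,a+b-1),\qquad a\oplus b=\min(1,a+b).$$
For such a formula $\varphi$, we write $\neg\varphi$ for the formula of value $1-\varphi$ obtained by De Morgan's laws. A *conjunctor* is a monotone binary connective with unit $1$, so its value is at most the minimum of its arguments.

A *program* $P$ has one rule $p\leftarrow\mathcal B_p$ for each atom, and $T(I)(p)$ is the value of $\mathcal B_p$ under $I$. This covers the weighted rules of Kettmann et al. [2025], since moving weights into bodies and joining rules for the same atom by $\vee$ leaves $T$ unchanged. A Łukasiewicz weight below $1$ thus counts as a use of $\otimes$.

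Let $\tau(I,J)(p)$ be the value of $\mathcal B_p$ when positive literals are evaluated in $I$ and negative literals in $J$. The map $\tau$ is monotone in $I$ and antimonotone in $J$, and $\tau(I,I)=T(I)$. The ordinary semantics come from the approximator $(L,U)\mapsto(\tau(L,U),\tau(U,L))$. In particular, $I$ is an ordinary stable model iff $I=\mathrm{lfp}\,\tau(\cdot,I)$.

**Example 1.** The program $p\leftarrow p\vee{\sim}p$ has the ordinary well-founded model $(0,1)$. Its ultimate revisions are $(\frac12,1)$ and then $(\frac12,\frac12)$, which is stable.

Kettmann et al. [2025] report the first of these two pairs as the ultimate well-founded model. They write the ultimate approximator on all pairs, but the upper revision has to start from $L$, because $[L,\mathbf 0]$ is empty for $L\ne\mathbf 0$. We follow the definition of Denecker et al. [2004], on which their results about ultimate semantics rest.

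## 3 Three Entailment Problems

**Definition 1.** Given a program, an atom $q$ and a rational $c$:

- *KK-entailment* asks whether the ultimate Kripke-Kleene model gives $q$ a lower bound of at least $c$;
- *stable entailment* asks whether $I(q)\ge c$ for all ultimate stable models $I$;
- *WF-entailment* asks whether $L^*(q)\ge c$.

Our upper bounds use a theorem of Sontag [1985]. For fixed $k$, deciding sentences of linear real arithmetic with rational coefficients and $k$ quantifier blocks, the first universal, is in $\Pi_k^p$. We call a condition *existential* or *universal* if a formula of that form defining it can be constructed in polynomial time.

**Proposition 2.** *For Łukasiewicz programs, KK-entailment is in* coNP, *stable entailment is in $\Pi_2^p$, and WF-entailment is in $\Pi_3^p$. Deciding whether $L^*=U^*$ is also in $\Pi_3^p$.*

*Proof.* Introduce a variable for the value of each subformula. These values are uniquely determined, so comparisons involving $T(J)(p)$ are both existential and universal. Using one witness $J$ per atom, the conditions $\mathrm{lo}(A,B)\le A$ and $\mathrm{hi}(A,B)\ge B$ are existential. KK-entailment fails iff some consistent pair satisfies both and has $A(q)<c$.

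Condition (S1) is universal, and (S2) is the conjunction of an existential and a universal condition. For exact pairs, (S3) follows from (S1). Hence stable entailment has prefix $\forall\exists$.

In general, given (S1), condition (S3) says that every $V\ge L$ satisfying the universal condition $\mathrm{hi}(L,V)\le V$ lies above $U$. Being a stable pair is therefore a $\forall\exists$ condition. WF-entailment says that all stable pairs have $L(q)\ge c$, and $L^*=U^*$ says that all stable pairs are exact. Both statements have prefix $\forall\exists\forall$. ∎

The first two bounds are tight. For the second we adapt the saturation technique of Eiter and Gottlob [1995].

**Proposition 3.** *For Łukasiewicz programs, KK-entailment is* coNP-*complete and stable entailment is $\Pi_2^p$-complete. WF-entailment is* coNP-*hard already with $\wedge$ and $\vee$ alone.*

*Proof.* Let $\varphi$ be a DNF formula, evaluated over $[0,1]$. Its minimum is $0$ if it is not a tautology. Otherwise the minimum is at least $\frac12$, as one sees by rounding an interpretation and taking a term that becomes true. Take the rules $q\leftarrow\varphi$ and $w\leftarrow{\sim}w$ for all variables $w$ of $\varphi$. Both the Kripke-Kleene and the well-founded iteration leave each $w$ at $[0,1]$ and give $q$ the lower bound $\min\varphi$. This proves the two coNP-hardness claims.

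Now consider $\exists\vec a\,\forall\vec b\,\varphi$ with $\varphi$ in DNF. Obtain $\varphi'$ by replacing the literals $a,\neg a,\neg b$ with $a\otimes a$, $\bar a\otimes\bar a$, ${\sim}b$. Take the rules
$$a\leftarrow{\sim}\bar a,\quad \bar a\leftarrow{\sim}a,\quad b\leftarrow b\oplus s,\quad s\leftarrow\varphi'\oplus\varphi',\quad q\leftarrow{\sim}s .$$

Given a witness for $\vec a$, let $I$ encode it on the atoms $a,\bar a$, and put $I(s)=I(b)=1$ and $I(q)=0$. Then $T(I)=I$. Every $X\le I$ with $\mathrm{lo}(X,I)\le X$ agrees with $I$ on all $a,\bar a$. So $\varphi'\ge\frac12$ on $[X,I]$, whence $X(s)=1$ and $X=I$. Thus $I$ is an ultimate stable model with $I(q)=0$.

Conversely, let $I$ be an ultimate stable model with $I(q)<1$. Then $I(s)>0$, so all $I(b)=1$. Make $a$ true iff $I(a)>\frac12$. The replacements of false $\vec a$-literals then have value $0$. Let $X$ be $I$ with $s$ and all $b$ set to $0$. An assignment to $\vec b$ falsifying $\varphi$ would witness $\mathrm{lo}(X,I)(s)=0$. This would give $\mathrm{lo}(X,I)\le X$, contrary to (S2). So $q\ge1$ is entailed iff the quantified formula is false. ∎

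## 4 Hardness of the Ultimate Well-Founded Semantics

We reduce from the $\Pi_3^p$-complete problem of evaluating
$$\Phi=\forall\vec a\,\exists\vec b\,\forall\vec e\;\neg\psi,$$
where $\psi$ is in 3CNF and $|\vec a|=|\vec b|=\ell\ge1$ [Stockmeyer, 1976].

Put $N=2^\ell$, $m=2\ell+1$ and $M=2^m$. Rename $\vec b$ as $d_0,\dots,d_{\ell-1}$ and $\vec a$ as $d_{\ell+1},\dots,d_{m-1}$, and let $d_\ell$ be new. Let $W$ consist of all $d_i$ and the variables $\vec e$. Let $\Gamma$ consist of the clauses of $\psi$, the unit clause $d_\ell$, and the clauses $w\vee{\sim}w$ for $w\in W$.

A *position* $j\in\{0,\dots,M\}$ is *open* if some Boolean assignment satisfying $\Gamma$ has $\sum_i2^id_i=j$, and *closed* otherwise. Positions whose $\ell$-th bit is $0$ are closed. These include all multiples of $2N$, in particular $0$ and $M$. Consequently:

> **(G)** $\Phi$ is false iff there are $N$ consecutive open positions. In that case they are $k-N,\dots,k-1$ for a positive multiple $k$ of $2N$.

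The idea is to store a position in the upper bound of one atom $y$. Through negation, this bound is repeatedly allowed to drop by $N$ positions. After each drop, the upper revision climbs back over open positions until it meets a closed one. The bound reaches the bottom iff no climb undoes an entire drop.

### 4.1 Łukasiewicz Connectives

The climb is a guarded version of the rule $p\leftarrow p\oplus2^{-m}$, whose slow convergence was noted by Blondeel et al. [2014]. With $\varepsilon=1/M$ and $\delta=N\varepsilon$, define
$$v=\bigoplus_{i<m}\big((d_i\otimes d_i)\wedge2^i\varepsilon\big),\qquad 
\sigma=\varepsilon\otimes(y\oplus\neg v)\otimes({\sim}y\oplus v)\otimes\bigotimes_{\gamma\in\Gamma}\gamma .$$
When the interpretation is clear, we identify formulas with their values.

**Lemma 4.**

1. *If $d_0=\frac12$, then $\sigma=0$.*
2. *If $k$ is closed and $y\le k\varepsilon$, then $y\oplus\sigma\le k\varepsilon$.*
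3. *If $j$ is open and $y=j\varepsilon$, then $y\oplus\sigma=(j+1)\varepsilon$ for some Boolean assignment to $W$.*

*Proof.* We have $\sigma=\max\big(0,\ \varepsilon-|y-v|-\sum_\gamma(1-\gamma)\big)$ and $\varepsilon\le\frac18$. This gives items 1 and 3.

For item 2, we may assume $\sigma>0$. Every clause then has value above $\frac78$. So each $w\in W$ is below $\frac18$ or above $\frac78$, and rounding gives an assignment that satisfies $\Gamma$ and encodes an open position $j$. Each $d_i\otimes d_i$ is $0$ or above $\frac34$, according to the rounded value of $d_i$. Hence $v=j\varepsilon$. As $j\ne k$, we have $|y-v|\ge\varepsilon-(k\varepsilon-y)$, and so $y+\sigma\le k\varepsilon$. ∎

The program $P_\Phi$ is
$$\begin{aligned}
y&\leftarrow({\sim}x\otimes(1-\delta))\vee(y\oplus\sigma), &\qquad x&\leftarrow{\sim}y,\\
f&\leftarrow f\oplus y, & q&\leftarrow{\sim}f,\\
w&\leftarrow{\sim}w\wedge{\sim}q\quad(w\in W).
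\end{aligned}$$
Let $I_0$ assign $1$ to $x$ and $q$, and $0$ to all other atoms.

**Lemma 5.** *The only ultimate stable model of $P_\Phi$ is $I_0$. If $\Phi$ is true, then $(L^*,U^*)=(I_0,I_0)$. If $\Phi$ is false, then $L^*(q)=0$ and $U^*(q)=1$.*

*Proof.* By Lemma 4(2) with $k=0$, we have $T(I_0)=I_0$. Also $\tau(\mathbf 0,I_0)=I_0$. So $I_0$ is an ordinary, and hence an ultimate, stable model.

Let $(L,U)$ be any stable pair and put $u=U(y)$. Since the pair is a fixpoint of $\mathcal U$, we have $L(x)=1-u$ and $U(x)=1-L(y)$.

*Case $u=0$.* The two parts of Lemma 1, with $t=0$, give $L(f)=U(f)=0$. The remaining rules then give $(L,U)=(I_0,I_0)$.

*Case $u>0$.* From $U(f)=U(f)\oplus u$ we get $U(f)=1$ and $L(q)=0$. Hence $U(w)=1-L(w)$, so $\frac12\in[L(w),U(w)]$ for all $w\in W$.

Apply Lemma 1(1) to $y$, with $t=\max(0,L(y)-\delta)$, $J(x)=U(x)$ and $J(d_0)=\frac12$. Here $T(J)(y)=t$ by Lemma 4(1). Thus $L(y)=t$, which forces $L(y)=0$. In particular, the pair is not exact.

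Suppose that a closed position $k$ satisfies $u-\delta\le k\varepsilon<u$. On $[L,U]$, the first disjunct of $\mathcal B_y$ is at most $\max(0,u-\delta)\le k\varepsilon$. Lemmas 4(2) and 1(2) then give $u=k\varepsilon$, a contradiction. So there is no such $k$. Since $0$ is closed, we have $u>\delta$, and the $N$ positions $j$ with $j\varepsilon\in[u-\delta,u)$ are all open. By (G), $\Phi$ is false.

The two cases prove the first two claims. For the third, let $\Phi$ be false, take $k$ from (G), and put $u=k\varepsilon\ge2\delta$. Let $(L,U)$ give $y$ the interval $[0,u]$, give $x$ the interval $[1-u,1]$, and give all other atoms $[0,1]$. It suffices to show that this pair is stable, since then $(L^*,U^*)\le_p(L,U)$.

Ad (S1): For $J\in[L,U]$ we have $T(J)(x)\ge1-u$, and $T(J)(y)\le u$ by Lemma 4(2).

Ad (S2): The inequality $\mathrm{lo}(L,U)\le L$ is witnessed by $J=U$ at $x$, $q$ and $W$, and by $J=L$ at $f$. At $y$, take $J(y)=0$, $J(x)=1$ and $J(d_0)=\frac12$. Moreover, every $X\le U$ with $\mathrm{lo}(X,U)\le X$ has $X(x)\ge1-u$, that is, $X\ge L$.

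Ad (S3): Let $V\ge L$ satisfy $\mathrm{hi}(L,V)\le V$. From $V\ge T(L)$ we see that $V$ is $1$ on $x$, $q$ and $W$, and that $V(y)\ge(k-N)\varepsilon>0$. The latter forces $V(f)=1$. Applying Lemma 4(3) to $j=k-N,\dots,k-1$ in turn gives $V(y)\ge u$. Hence $V\ge U$. ∎

**Theorem 6.** *For Łukasiewicz programs, WF-entailment is $\Pi_3^p$-complete, and so is deciding whether the ultimate well-founded model is exact. Hardness holds even under all of the following restrictions together:*

1. *the program has no constants and uses only $\otimes$, $\oplus$ and $\sim$;*
2. *it has exactly one ultimate stable model, which is part of the input;*
3. *the interval $[L^*(q),U^*(q)]$ is either $[1,1]$ or $[0,1]$.*

*Proof.* By Proposition 2 and Lemma 5, only restriction 1 remains to be arranged. All constants of $P_\Phi$ have the form $2^{-i}$ or $1-2^{-i}$ with $1\le i\le m$. Replace them by new literals $h_i$ and ${\sim}h_i$. Extending Example 1, add the rules
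$$h_1\leftarrow h_1\vee{\sim}h_1,\qquad h_i\leftarrow h_i\vee(h_{i-1}\otimes{\sim}h_i)\quad(1<i\le m).$$
Let $H(h_i)=2^{-i}$. If $h_{i-1}$ has value $c$ (take $c=1$ for $i=1$), then the body of $h_i$ has value $\max(h_i,c-h_i)$. This is at least $c/2$, with equality at $h_i=c/2$. By induction on $i$, using (S1) and Lemma 1, both bounds of every stable pair extend $H$.

Now consider any consistent pair $(L,U)$ whose bounds both extend $H$. The same induction shows that every $X\le U$ with $\mathrm{lo}(X,U)\le X$ extends $H$. So (S1) and (S2) hold iff they hold for $P_\Phi$ after dropping the new atoms. The same is true of (S3). Indeed, a $V\ge L$ with $\mathrm{hi}(L,V)\le V$ restricts to such an interpretation for $P_\Phi$, and one for $P_\Phi$ extends by $H$. Thus the stable pairs of the new program are those of $P_\Phi$, extended by $H$.

Finally, eliminate $\wedge$ and $\vee$ by the identities $a\wedge b=a\otimes(\neg a\oplus b)$ and $a\vee b=a\oplus(\neg a\otimes b)$. This leaves $T$ unchanged. It increases the size by a constant factor, since $\wedge$ and $\vee$ are nested to depth at most three. ∎

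For constant-free Łukasiewicz programs, the ordinary well-founded construction never leaves $\{0,1\}$, so it takes polynomial time. The hardness in Theorem 6 is therefore due entirely to the added precision. Nor would a solver for stable models remove it, since $\Pi_3^p\subseteq\Delta_3^p$ collapses the polynomial hierarchy.

**Corollary 7.** *Unless the polynomial hierarchy collapses, WF-entailment for Łukasiewicz programs cannot be decided in polynomial time with an oracle for stable entailment, or for any other problem in $\Sigma_2^p\cup\Pi_2^p$.*

### 4.2 Product Connectives

The same idea works when the positions form a geometric progression.

**Theorem 8.** *WF-entailment is $\Pi_3^p$-hard for programs with rational constants and the connectives $\wedge$, $\vee$, $a\cdot b$ and $a\dotplus b=a+b-ab$.*

*Proof.* Let $\rho=1-\frac1{10M}$, so that $0.9\le\rho^M<0.91$. Put $g_j=\frac23\rho^{M-j}$ for $-1\le j\le M$. Then $\frac12<g_{-1}<g_0<0.61$.

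We use the numbers $\rho_i=\rho^{2^i}$, for $i<m$, as constants. They are supplied by the rules $r_0\leftarrow\rho$ and $r_{i+1}\leftarrow r_i\cdot r_i$. These rules fix the values of the $r_i$ in every stable pair and in every $X$ considered in (S2), so they preserve stable pairs as in Theorem 6.

The formula $s(t)=(t\dotplus t)\cdot(t\dotplus t)$ has value $t\,\theta(t)$, where $\theta(t)=t(2-t)^2$. The function $\theta$ increases on $[0,\frac23]$, has derivative above $0.2$ on $[0,0.61]$, and satisfies $\theta(\frac12)=\frac98$. So the numbers $\kappa$ with
$$\kappa\rho^{M-1}\theta(g_{-1})\le1<\kappa\rho^{M-1}\theta(g_0)$$
form a subinterval of $(0,1)$ of length $\Omega(1/M)$. Repeated squaring with $O(m)$ bits of precision finds a rational $\kappa$ in it. Define
$$\alpha=\prod_{i<m}(\rho_i\vee d_i),\qquad\beta=\prod_{i<m}(\rho_i\vee{\sim}d_i),$$
$$\pi=\bigwedge\Gamma\ \wedge\ \big(\tfrac23\cdot\alpha\big)\ \wedge\ \big(\kappa\cdot\alpha\cdot s(y\cdot\beta)\big).$$
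Under a Boolean assignment that satisfies $\Gamma$ and encodes $j$, we have $\alpha=\rho^{M-1-j}$ and $\beta=\rho^j$. Hence
$$\pi=\min\big(g_{j+1},\ y\,\kappa\rho^{M-1}\theta(y\rho^j)\big).$$
This is at most $y$ if $y\le g_{j-1}$, and greater than $y$ if $g_j\le y<g_{j+1}$.

Let $R=[\frac12,g_0]\cup\{g_k\mid k\text{ closed}\}\cup[g_M,1]$. We claim that
$$y\le t\in R\ \text{ implies }\ \pi\le t.\tag{$*$}$$
This is clear if $\bigwedge\Gamma\le\frac12$. Otherwise, rounding $W$ gives a satisfying assignment that encodes an open position $j$. Rounding does not decrease $\pi$, because all $\rho_i>\frac12$. Nor does raising $y$ to $t$. Since $t\le g_{j-1}$ or $t\ge g_{j+1}$, the claim follows.

Now take the program
$$y\leftarrow\tfrac12\vee(\rho_\ell\cdot{\sim}x)\vee\pi,\qquad x\leftarrow{\sim}y,\qquad w\leftarrow{\sim}w\quad(w\in W),$$
noting that $\rho_\ell=\rho^N$. In a stable pair $(L,U)$, we have $L(y)\ge\frac12$, and the interval of $d_0$ contains $\frac12$, where $\pi\le\frac12$. Lemma 1(1) with $t=\max(\frac12,\rho^NL(y))$ and $J(x)=U(x)$ gives $L(y)=\frac12$.

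Suppose $u=U(y)>\frac12$. By $(*)$ and Lemma 1(2), the interval $[\rho^Nu,u)$ misses $R$. It therefore lies between $g_0$ and $g_M$, and the $N$ consecutive points $g_j$ it contains all have $j$ open. So if $\Phi$ is true, then $U^*(y)=\frac12$ and $L^*(x)=\frac12$.

If $\Phi$ is false, take $k$ from (G). Let $(L,U)$ give $y$ the interval $[\frac12,g_k]$, give $x$ the interval $[1-g_k,\frac12]$, and give each $w$ the interval $[0,1]$. Condition (S1) follows from $(*)$. For (S2), $T(J)\ge L$ holds for all $J\le U$, and each of these bounds is attained in $[L,U]$; at $y$, take $x=d_0=\frac12$.

For (S3), let $V\ge L$ satisfy $\mathrm{hi}(L,V)\le V$. From $V\ge T(L)$ we get $V(w)=1$, $V(x)\ge\frac12$ and $V(y)\ge g_{k-N}$. Moreover, $V(y)$ cannot lie in $[g_j,g_{j+1})$ for an open $j$, so $V(y)\ge g_k$. Thus the pair is stable, and $L^*(x)\le1-g_k<\frac12$. ∎

## 5 Restricting the Connectives

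To refute WF-entailment more cheaply, we need easily recognized pairs that the well-founded construction cannot pass. The second condition below is a variant of groundedness [Bogaerts et al., 2015].

**Definition 2.** A consistent pair $(A,B)$ is a *barrier* if

- **(B1)** $\mathrm{lo}(A,B)\le A$;
- **(B2)** for every $C\le B$ with $C\ne B$, there are an atom $p$ and a $J\in[A,B]$ with $C(p)<B(p)$ and $C(p)<T(J\wedge C)(p)$.

With a consistent pair $(A,B)$ we also associate the monotone, continuous operator
$$G(X)(p)=\max_{J\in[A,B]}\tau(J\wedge X,J)(p).$$

**Lemma 9.** *For programs with continuous connectives:*

1. *Every stable pair is a barrier.*
2. *Every barrier satisfies $(L^*,U^*)\le_p(A,B)$. For this, (B2) is needed only for $C\ge B\wedge U^*$.*
3. *A consistent pair satisfying (B1) and $B\le\mathrm{lfp}\,G$ is a barrier.*

*Proof.* Ad 1: Condition (B1) is part of (S2). Suppose $C$ violates (B2), and let $D=\{p\mid C(p)<B(p)\}$. We have $\mathrm{lo}(A\wedge C,B)\le\mathrm{lo}(A,B)\le A$. On $D$ we also have $\mathrm{lo}(A\wedge C,B)\le T(A\wedge C)\le C$, while $A\le C$ outside $D$. So (S2), applied to $A\wedge C$, gives $A\le C$. Now $\mathrm{hi}(A,C)\le C$ holds on $D$ by the choice of $C$, and outside $D$ by (S1). This contradicts (S3).

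Ad 2: We use induction along the well-founded construction; the initial and limit stages are immediate. Let $(L,U)\le_p(A,B)$ be a stage with revision $(L',U')$. Since $\mathrm{lo}(A,U)\le\mathrm{lo}(A,B)\le A$, we get $L'\le A$. Put $C=B\wedge U'$, so that $C\ge B\wedge U^*$. For $J\in[A,B]$ we have $J\wedge C\in[L,U']$, and so $T(J\wedge C)\le U'$. Wherever $C(p)<B(p)$, we have $U'(p)=C(p)$. Thus (B2) forces $C=B$, that is, $B\le U'$.

Ad 3: Suppose $C$ violates (B2), and define $D$ as before. Let $C^+$ equal $C$ on $D$ and $1$ elsewhere. For $J\in[A,B]$,
$$\tau(J\wedge C^+,J)=\tau(J\wedge C,J)\le T(J\wedge C)\le C^+.$$
Hence $B\le\mathrm{lfp}\,G\le C^+$, which contradicts $D\neq\emptyset$. ∎

### 5.1 Programs Without Strong Disjunction

With only conjunctors and maximum, atoms can be derived in order of decreasing value, as in Knuth's [1977] generalization of Dijkstra's algorithm. Alviano and Peñaloza [2015, Lemma 1] use a related fact for reducts. A limit argument extends it to the ultimate semantics.

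**Lemma 10.** *If $P$ uses only $\vee$ and continuous conjunctors, then every stable pair $(A,B)$ satisfies $B\le G^n(\mathbf 0)$.*

*Proof.* If such a formula has value above $s$, then lowering literals of value at most $s$ does not lower its value. This follows by structural induction, because a conjunction exceeds $s$ only if both its arguments do.

The sequence $G^k(\mathbf 0)$ is increasing. So it suffices to show the following: if $B\le X$ holds on a proper subset $S$ of $\Pi$, then $B(p)\le G(X)(p)$ for some $p\notin S$.

Let $t=\max_{p\notin S}B(p)$. We may assume $t>0$. For $0\le s<t$, let $C_s$ equal $B$ on $S$ and $\min(B,s)$ elsewhere. By (B2), there are $p_s\notin S$ and $J_s\in[A,B]$ such that $Z_s=J_s\wedge C_s$ satisfies $T(Z_s)(p_s)>s$. We have $Z_s\le X$ on $S$ and $Z_s\le s$ outside $S$. The observation above therefore gives $\tau(Z_s\wedge X,Z_s)(p_s)>s$.

Let $s\to t$ along a sequence on which $p_s$ is a fixed atom $p$ and $J_s$ converges to some $J\in[A,B]$. Then $C_s\to B$ and $Z_s\to J$. By continuity, $\tau(J\wedge X,J)(p)\ge t\ge B(p)$. ∎

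**Theorem 11.**

1. *For programs over $[0,1]$ that use only $\vee$ and continuous conjunctors, the ultimate and the ordinary stable models coincide.*
2. *For Łukasiewicz programs without $\oplus$, WF-entailment is* coNP-*complete.*

*Proof.* Ad 1: Let $I$ be an ultimate stable model. For the pair $(I,I)$ we have $G(X)\le\tau(X,I)$, so Lemma 10 gives $I\le\mathrm{lfp}\,\tau(\cdot,I)$. Equality follows from $\tau(I,I)=I$. The converse was recalled in Section 2.1.

Ad 2: By Lemmas 9 and 10, $L^*(q)<c$ iff some consistent pair satisfies (B1), $B\le G^n(\mathbf 0)$ and $A(q)<c$. This condition is existential: quantify over $X_0=\mathbf 0,X_1,\dots,X_n\ge B$ and over witnesses for $X_{k+1}\le G(X_k)$. Hardness was shown in Proposition 3. ∎

Item 1 fails over $\{0,1\}$. There, the program of Example 1 has an ultimate stable model but no ordinary one.

### 5.2 Programs Without Strong Conjunction

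In this subsection, programs use only $\wedge$, $\vee$ and $\oplus$. Derivations can now be exponentially long. We replace them by a scaling argument of a kind familiar from nonlinear Perron–Frobenius theory [Lemmens and Nussbaum, 2012]. Structural induction gives:

> **(H)** Let $\lambda\ge1$. If the value of each literal in one evaluation is at most $\lambda$ times its value in a second, then the same holds for each formula.

In particular, $X\le\lambda X'$ implies $G(X)\le\lambda G(X')$. Also, a formula of nonzero value stays nonzero as long as all its nonzero literals do.

**Lemma 12.** *The condition $B\le\mathrm{lfp}\,G$ on consistent pairs $(A,B)$ is existential.*

*Proof.* Let $Y=\mathrm{lfp}\,G=\sup_kG^k(\mathbf 0)$. By (H), the support of $G(X)$ depends only on the support of $X$. So $Y$ and $G^n(\mathbf 0)$ have the same support. Call $X$ *rising* if every $p$ with $X(p)>0$ satisfies $G^n(\mathbf 0)(p)>0$ and $X(p)<G(X)(p)$.

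Every rising $X$ is below $Y$. Otherwise, let $\lambda>1$ be the largest ratio $X(p)/Y(p)$ on the support of $X$. At an atom attaining it, we would have $X(p)<G(X)(p)\le\lambda Y(p)=X(p)$.

Next, put $X_0=\mathbf 0$ and $X_{k+1}=\frac12(X_k+G(X_k))$. By induction, $X_k\le X_{k+1}\le G(X_k)\le Y$. The limit is a fixpoint of $G$, and so equals $Y$. Each $X_k$ is rising, again by induction: if $X_{k+1}(p)>0$, then $X_k(p)<G(X_k)(p)$, and so $X_{k+1}(p)<G(X_k)(p)\le G(X_{k+1})(p)$. Hence $B\le Y$ iff $B\le X'$ for some limit $X'$ of rising interpretations.

Being rising is existential, as in the proof of Theorem 11. Write it as $\exists\vec z\,\Theta$, where $\vec z$ ranges over a unit cube and $\Theta$ is a positive Boolean combination of strict and weak linear inequalities. Keeping $A$ and $B$ fixed, replace each inequality $\iota(X,\vec z)$ by $\iota(X,\vec z)\wedge\bar\iota(X',\vec z\,')$, where $\bar\iota$ is the weak form of $\iota$. Call the result $\Theta'$.

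We claim that $\exists X,\vec z,\vec z\,'\,\Theta'$ defines the limits $X'$. If $\Theta'$ holds, then $\Theta$ holds on the segment from $(X,\vec z)$ to $(X',\vec z\,')$, except possibly at its end. Conversely, take rising interpretations tending to $X'$, with their witnesses. Pass to a subsequence on which the witnesses converge and the same inequalities are true. Its first member and its limit satisfy $\Theta'$. ∎

**Lemma 13.** *Let $(A,B)$ be a stable pair such that every atom $p$ with $A(p)=1$ has body $1$. Then $B\le\mathrm{lfp}\,G$.*

*Proof.* Since $G(B)=\mathrm{hi}(A,B)=B$, the least fixpoint $Y$ of $G$ is below $B$. Suppose $Y\ne B$. By assumption, $Y(p)<B(p)$ implies $A(p)<1$.

First suppose that $S=\{p\mid Y(p)=0<B(p)\}$ is nonempty. Let $C$ be $0$ on $S$ and equal to $B$ elsewhere. By (B2), $T(J\wedge C)(p)>0$ for some $p\in S$ and $J\in[A,B]$. We may take $J=A$ on $S$, as this does not change $J\wedge C$. Then every literal that is nonzero under $J\wedge C$ is nonzero in the evaluation of $\tau(J\wedge Y,J)$. By (H), $Y(p)=G(Y)(p)>0$, a contradiction.

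So $\mu_0=\min\{Y(p)/B(p)\mid B(p)>0\}$ lies in $(0,1)$. Now let $S$ be the set of atoms attaining this minimum. Choose $\mu\in(\mu_0,1)$ so close to $1$ that, with $\lambda=\mu/\mu_0$:

- the interpretation $C=B\wedge\lambda Y$ equals $\mu B$ on $S$ and $B$ elsewhere;
- $1-\mu A(r)\le\lambda(1-A(r))$ for all $r\in S$, which is possible because $A(r)<1$.

By (B2), there are $p\in S$ and $J\in[A,B]$ such that $Z=J\wedge C$ satisfies $T(Z)(p)>\lambda Y(p)$. Put $J'=A\vee Z\in[A,B]$. Then $Z\le\lambda(J'\wedge Y)$. If $Z(r)\ne J'(r)$, then $r\in S$, $J'(r)=A(r)$ and $Z(r)=\mu B(r)\ge\mu A(r)$. Hence also $1-Z\le\lambda(1-J')$. Now (H) gives
$$T(Z)(p)\le\lambda\,\tau(J'\wedge Y,J')(p)\le\lambda Y(p),$$
a contradiction. ∎

It remains to find the atoms with lower bound $1$. We do so one at a time.

**Theorem 14.** *For Łukasiewicz programs without $\otimes$, WF-entailment is in $\Delta_2^p$.*

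*Proof.* By the proof of Proposition 2, the set $\{c\mid c\le L^*(p)\}$ is defined by a formula of polynomial size with three quantifier blocks. Eliminating a block amounts to projecting polyhedra. By Cramer's rule, this increases the bit length of each individual inequality only polynomially. So $L^*(p)$ is a rational whose bit length is bounded by a fixed polynomial in the size of $P$. We can therefore compute $\eta\in(0,1)$ such that $L^*(p)\ge1-\eta$ implies $L^*(p)=1$.

We maintain a set $K$ of atoms known to satisfy $L^*(p)=1$, starting with $K=\emptyset$. With a new atom $w$, let $P_K$ consist of the rules
$$p\leftarrow1\quad(p\in K),\qquad p\leftarrow\mathcal B_p\wedge((1-\eta)\vee w)\quad(p\in\Pi\setminus K),\qquad w\leftarrow{\sim}w .$$
Its ultimate well-founded model $(L_K,U_K)$ leaves $w$ at $[0,1]$, so $L_K(p)\le1-\eta$ for $p\notin K$. Thus Lemma 13 applies to it. Together with Lemma 9, this shows that $L_K(p)<c$ iff some consistent pair for $P_K$ satisfies (B1), $B\le\mathrm{lfp}\,G$ and $A(p)<c$. By Lemma 12, this is a single NP query.

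*Claim 1: $L_K\le L^*$ on $\Pi$.* By Lemma 9(2), it suffices to show that $(L^*,U^*)$, extended by $[0,1]$ at $w$, is a barrier for $P_K$. Condition (B1) holds because $L^*=1$ on $K$ and the other bodies have not increased. For (B2), if $C(w)<1$, take $p=w$ and $J(w)=0$. Otherwise use the witnesses for $P$, extended by $J(w)=1$.

*Claim 2: if $L_K(p)<1-\eta$ for all $p\in\Pi\setminus K$, then $L^*\le L_K$ on $\Pi$.* Let $(A,B)$ be the restriction of $(L_K,U_K)$ to $\Pi$, and let $\mathrm{lo}$ refer to $P$. For $p\notin K$ we have $A(p)=\min(\mathrm{lo}(A,B)(p),1-\eta)$, so $A(p)=\mathrm{lo}(A,B)(p)$. As $A=1$ on $K$, condition (B1) holds for $P$.

Let $B\wedge U^*\le C\le B$ with $C\ne B$. Then $C=1$ on $K$. Extend $C$ by $C(w)=1$ and apply (B2) for $P_K$. The resulting atom lies in $\Pi\setminus K$, where the body in $P$ is at least as large as the body in $P_K$. So (B2) holds for $P$ at $C$, and Lemma 9(2) proves the claim.

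The algorithm looks for an atom $p\in\Pi\setminus K$ with $L_K(p)\ge1-\eta$. By Claim 1, such an atom has $L^*(p)=1$, so we add it to $K$ and repeat. After at most $n$ additions there is none. Then $L_K=L^*$ on $\Pi$, and one more query decides whether $L^*(q)\ge c$. ∎

## 6 Discussion and Conclusion

For finite propositional programs over $[0,1]$ with the standard negation and rational constants, we have obtained the following bounds.

| Connectives besides $\wedge,\vee$ | Ultimate well-founded entailment |
|---|---|
| none, or $\otimes$ | coNP-complete |
| $\oplus$ | coNP-hard, in $\Delta_2^p$ |
| $\otimes$ and $\oplus$ | $\Pi_3^p$-complete |
| product and probabilistic sum | $\Pi_3^p$-hard |

The third level comes from condition (S3), the minimality of the upper bound. For exact pairs this condition is automatic, so it adds nothing to the cost of stable models. Over a fixed finite chain of truth values, it can be checked by a short iteration. Over the unit interval it contributes a quantifier of its own, and for Łukasiewicz programs it lifts the well-founded model above the stable models it approximates.

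Two rows of the table are not tight. It remains to determine the exact complexity without $\otimes$, and to find a matching upper bound for the product connectives. It would also be useful to know which other pairs of a continuous t-norm and its dual t-conorm lead to the third level.

## References

- M. Alviano and R. Peñaloza. Fuzzy answer set computation via satisfiability modulo theories. *Theory and Practice of Logic Programming* 15, 2015.
- M. Blondeel, S. Schockaert, D. Vermeir and M. De Cock. Complexity of fuzzy answer set programming under Łukasiewicz semantics. *International Journal of Approximate Reasoning* 55, 2014.
- B. Bogaerts. Weighted abstract dialectical frameworks through the lens of approximation fixpoint theory. *AAAI*, 2019.
- B. Bogaerts, J. Vennekens and M. Denecker. Grounded fixpoints and their applications in knowledge representation. *Artificial Intelligence* 224, 2015.
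- G. Brewka, J. Pührer, H. Strass, J. P. Wallner and S. Woltran. Weighted abstract dialectical frameworks: Extended and revised report. arXiv:1806.07717, 2018.
- M. E. Cornejo, D. Lobo and J. Medina. Syntax and semantics of multi-adjoint normal logic programming. *Fuzzy Sets and Systems* 345, 2018.
- M. Denecker, V. W. Marek and M. Truszczyński. Ultimate approximation and its application in nonmonotonic knowledge representation systems. *Information and Computation* 192, 2004. Preliminary version: arXiv:cs/0205014.
- T. Eiter and G. Gottlob. On the computational cost of disjunctive logic programming: Propositional case. *Annals of Mathematics and Artificial Intelligence* 15, 1995.
- M. Gelfond and V. Lifschitz. The stable model semantics for logic programming. *ICLP/SLP*, 1988.
- P. Kettmann, J. Heyninck and H. Strass. Approximation fixpoint theory as a unifying framework for fuzzy logic programming semantics. *IJCAI*, 2025. Extended version: arXiv:2507.11961.
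- D. E. Knuth. A generalization of Dijkstra's algorithm. *Information Processing Letters* 6, 1977.
- B. Lemmens and R. Nussbaum. *Nonlinear Perron–Frobenius Theory*. Cambridge University Press, 2012.
- Y. Loyer and U. Straccia. Approximate well-founded semantics, query answering and generalized normal logic programs over lattices. *Annals of Mathematics and Artificial Intelligence* 55, 2009.
- E. D. Sontag. Real addition and the polynomial hierarchy. *Information Processing Letters* 20, 1985.
- L. J. Stockmeyer. The polynomial-time hierarchy. *Theoretical Computer Science* 3, 1976.
- H. Strass and J. P. Wallner. Analyzing the computational complexity of abstract dialectical frameworks via approximation fixpoint theory. *Artificial Intelligence* 226, 2015.
- A. Van Gelder, K. A. Ross and J. S. Schlipf. The well-founded semantics for general logic programs. *Journal of the ACM* 38, 1991.
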